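# A restarted infeasible interior-point algorithm for linear programming with an iteration bound polynomial in $n$ and sublinear in $L$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mizuno showed that the Kojima-Megiddo-Mizuno algorithm either solves a primal-dual pair of linear programs approximately or excludes optimal solutions from a given box. It needs $O(n^2L)$ iterations, where $L$ is the logarithm of the required error reduction. Later polynomial algorithms have a smaller power of $n$, but their worst-case bounds remain linear in $L$. We give a deterministic algorithm that performs the same task in at most $n^{O(\log(2/\delta))}L^{\delta}$ iterations, for every $\delta\in(0,1]$. The bound also covers the total number of operations in exact real arithmetic, and it requires no assumption on feasibility or conditioning. The algorithm makes short infeasible interior-point runs on auxiliary homogeneous problems, from initial points chosen recursively. The power of $n$ is large, so the bound improves on earlier ones only when $L$ exceeds a large fixed power of $n$. A variant solves problems with $L$-bit integer entries exactly within the same bound.

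**Key Words:** Linear Programming, Infeasible Interior-Point Algorithm, Restarts, Arithmetic Complexity.

## 1 Introduction

Kojima, Megiddo and Mizuno [7] proved global convergence of a primal-dual infeasible interior-point algorithm, and Zhang [19] obtained a polynomial bound for feasible problems. Mizuno [11] removed the feasibility assumption. His main theorem gives $O(n^2L)$ iterations, and his predictor-corrector variant needs $O(nL)$.

Much of the later work lowers the power of $n$. The homogeneous algorithm of Ye, Todd and Mizuno [18] needs $O(\sqrt nL)$ iterations. Lee and Sidford [8] replace $n$ by the rank, up to logarithmic factors. Jiang, Kyng and Zöcklein [5] reach accuracy $\epsilon$ in $O(\log(n/\epsilon))$ randomized long steps, each costing about one matrix inversion. All these bounds are linear in $L$.

The bounds of Tardos [16], Vavasis and Ye [17], and Dadush, Huiberts, Natura and Végh [3] depend only on the constraint matrix. They are linear in the logarithm of a condition number, which can be of the order of the input length. The bounds of Megiddo [10], Kalai [6], and Matoušek, Sharir and Welzl [9] are free of $L$, but are exponential or subexponential in the dimension. Log-barrier path following can itself take exponentially many iterations when $L$ is exponential in $n$ [1].

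In this paper we lower the power of $L$ while remaining polynomial in $n$. We show that the task in Mizuno's theorem can be performed with

$$n^{O(\log(2/\delta))}L^{\delta}$$

iterations and arithmetic operations, for every $\delta\in(0,1]$. For example, $n^{O(1)}\sqrt L$ operations suffice, and $n^{O(\log n)}$ suffice whenever $L\le 2^{n^{O(1)}}$. We know of no earlier bound of the form $n^{O(1)}L^{\delta}$ with $\delta<1$ for general linear programs. Operations are counted at unit cost in exact arithmetic. The gain begins only when $L$ exceeds a large fixed power of $n$, and the algorithm is not strongly polynomial.

A short infeasible interior-point run on a homogeneous problem classifies some variables as primal or dual. It is correct on the variables that are nearly the largest in some solution, measured relative to the initial point. Rescaling by a constant factor after each such computation, in the spirit of Chubanov [2], leads to a number of rounds linear in $L$. We use a recursion over the initial points instead.

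The ideas behind this recursion come from work on games and fixed points. Soleymani and Farina [15] amplify the accuracy of labels for the extremal coordinates of a hidden vector by shifting it, at quasi-polynomial cost. Our layout, with two passes, one call at half the width and two reweighted vectors, follows the quasi-polynomial algorithm for mean-payoff games [12], which we cite from memory. Making all recursive calls but one cheap is the device of Parys [13], and the reweighting is that of boosting [4]. We claim none of these ideas.

We add two things. One is the reduction of linear programming to such labels. The other is a stopping rule for the passes that bounds the branching of the recursion by an absolute constant, which makes the bound polynomial in $n$. The proofs use no result from the papers just cited.

Section 2 states the algorithm and the main theorem, and Section 3 proves it. Section 4 gives the exact variant.

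## 2 A restarted infeasible interior-point algorithm

Let $A$ be a real $m\times n$ matrix of rank $m$, with $n\ge2$, and let $b\in R^m$ and $c\in R^n$. We study the pair

$$\text{(P)}\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad\quad \text{(D)}\quad \max\{b^Ty: A^Ty+z=c,\ z\ge 0\}.$$

We write $e$ for a vector of ones, $X=\mathrm{diag}(x)$ and $Z=\mathrm{diag}(z)$. The symbol $\log$ denotes the logarithm to base 2.

As in [11], fix a constant $\gamma_0\in(0,1]$, let $\rho>0$, and put $(x^1,y^1,z^1)=\gamma_0\rho(e,0,e)$. Given positive tolerances, we seek a point with

$$x>0,\quad z>0,\quad x^Tz\le\epsilon,\quad \|Ax-b\|\le\epsilon_p,\quad \|A^Ty+z-c\|\le\epsilon_d. \tag{1}$$

Let

$$L'=\max\left\{\ln\frac{(x^1)^Tz^1}{\epsilon},\ \ln\frac{\|Ax^1-b\|}{\epsilon_p},\ \ln\frac{\|A^Ty^1+z^1-c\|}{\epsilon_d}\right\}.$$

We assume $L'\ge1$, which can be arranged by decreasing $\epsilon$. The task of [11, Theorem 2.1] is to find a point satisfying (1), or to conclude that no optimal solutions satisfy $\|(x^*,z^*)\|_\infty\le\rho$. The bound proved there is $O(n^2L')$ iterations.

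Our algorithm uses two procedures. Both work on a subspace $W=\ker H$ of $R^N$, where $H$ has full row rank and $N\ge2$, and both return a subset of $\{1,\dots,N\}$.

The first is an infeasible interior-point method for the pair with data $(H,0,0)$. It takes full Newton steps, as in Roos [14]. For an integer vector $p$, let $2^p$ be the vector with entries $2^{p_i}$.

**Procedure RUN$(p)$**

**Step 1:** Set $\alpha=1/(20N)$, $\theta=1$ and $(x,y,z)=(2^p,0,2^{-p})$.

**Step 2:** If $\theta\le2^{-33}N^{-2}$, return $\{i: 2^{-p_i}x_i\ge2^{p_i}z_i\}$.

**Step 3:** Solve

$$\begin{pmatrix}H&0&0\\0&H^T&I\\Z&0&X\end{pmatrix}\begin{pmatrix}\Delta x\\ \Delta y\\ \Delta z\end{pmatrix}=-\begin{pmatrix}\alpha Hx\\ \alpha(H^Ty+z)\\ Xz-(1-\alpha)\theta e\end{pmatrix}. \tag{2}$$

Add the solution to $(x,y,z)$, replace $\theta$ by $(1-\alpha)\theta$, and return to Step 2.

An *iteration* is one solution of (2). The second procedure chooses the initial points. Its arguments are an integer vector $p$, a width $\kappa\in\{1,2,4,\dots\}$, and positive weight vectors $\lambda,\mu\in R^N$. For an index set $M$, put

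$$\lambda(M)=\sum_{i\in M}\lambda_i,\qquad \mu(M)=\sum_{i\in M}\mu_i,\qquad \phi(M)=\sum_{i\in M}\frac1{\lambda_i\mu_i},$$

and let $\Phi=\phi(\{1,\dots,N\})$.

**Procedure LABEL$(p,\kappa,\lambda,\mu)$**

**Step 1:** If $\Phi<1$, return $\{i:\lambda_i\le1\}$. Otherwise, if $\kappa\le16$, return RUN$(p)$. Otherwise set $s=\kappa/32$ and $q=p$.

**Step 2 (upward pass):** A *move* computes $B=\text{LABEL}(q,s,\frac43\lambda,\mu)$ and adds $s$ to every $q_i$ with $i\in B$ and $q_i<p_i+3\kappa$. Perform moves in blocks of 65. End the pass after the first block in which the set $M_1$ of indices changed during that block satisfies $\phi(M_1)\le\Phi/24$.

**Step 3 (downward pass):** Continue from the current $q$. A move now computes $B=\text{LABEL}(q,s,\lambda,\frac43\mu)$ and subtracts $s$ from every $q_i$ with $i\notin B$ and $q_i>p_i-3\kappa$. Perform moves in blocks of 65. End the pass after the first block in which the set $M_2$ of indices changed during that block satisfies $\phi(M_2)\le\Phi/24$.

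**Step 4:** Compute $B^*=\text{LABEL}(q,\kappa/2,\lambda,\mu)$.

**Step 5:** Let $M=M_1\cup M_2$ and

$$(\lambda_i',\mu_i')=\begin{cases}(\frac23\lambda_i,\ \frac23\mu_i)&\text{if } i\in M,\\[2pt] (\frac23\lambda_i,\ 2\mu_i)&\text{if } i\in B^*\setminus M,\\[2pt] (2\lambda_i,\ \frac23\mu_i)&\text{otherwise.}\end{cases}$$

Compute $B'=\text{LABEL}(p,\kappa,\lambda',\mu')$.

**Step 6:** Return $\{i:q_i-p_i>\kappa\}\cup\{i\in B':q_i-p_i\ge-\kappa\}$.

To apply these procedures to (P) and (D), consider the equations

$$Ax=b,\qquad A^Ty+z=c,\qquad c^Tx=b^Ty \tag{3}$$

and the affine set

$$\mathcal A=\{(x/\rho,\ z/\rho,\ e-x/\rho,\ e-z/\rho):(x,y,z)\text{ satisfies (3)}\}\subset R^{4n}.$$

Its nonnegative points correspond to the optimal solutions with $\|(x,z)\|_\infty\le\rho$. For $S\subset\{1,\dots,4n\}$ and $t>0$, let

$$W(S,t)=\mathrm{span}\{(w+te,\ te-w_S,\ 1):w\in\mathcal A\}\subset R^N,\qquad N=4n+|S|+1.$$

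We say that $(S,t)$ is *accepted* if $\text{LABEL}(0,\bar\kappa,e/N,e/N)$, applied to $W(S,t)$, returns a set containing the last index $N$. The width $\bar\kappa$ is fixed in Step 1 below.

**The restarted algorithm**

**Step 1:** Set $\bar\theta=\gamma_0\exp(-2L')/4$, $\eta=\gamma_0\bar\theta/2$, $t=\eta(4n)^{-(4n+1)}$ and $S=\emptyset$. Let $\bar\kappa$ be the least power of two with $2^{\bar\kappa}\ge3/t$.

**Step 2:** If $\mathcal A$ is empty or $(\emptyset,t)$ is not accepted, stop.

**Step 3:** Replace $t$ by $4nt$. If $(S\cup\{i\},t)$ is accepted for some $i\notin S$, add one such $i$ to $S$ and repeat Step 3.

**Step 4:** Compute a minimizer $\bar w$ of $\|w_S\|$ over $\mathcal A$, and the corresponding solution $(\bar x,\bar y,\bar z)$ of (3). Return

$$(x,y,z)=(1-\bar\theta)(\bar x,\bar y,\bar z)+\bar\theta(x^1,y^1,z^1).$$

An *operation* is an addition, subtraction, multiplication, division or comparison of real numbers. No other operations are needed. In particular, $\exp(2L')$ is a maximum of three rational functions of the data, and $\bar\kappa$ is found by repeated squaring.

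**Theorem 2.1** *Under the assumptions above, the restarted algorithm either returns a point satisfying (1) or stops at Step 2. In the latter case (P) and (D) have no optimal solutions with $\|(x^*,z^*)\|_\infty\le\rho$. There is a constant $C$, depending only on $\gamma_0$, such that for every $\delta\in(0,1]$ the number of iterations and the total number of operations are at most*

$$n^{C\log(2/\delta)}(L')^{\delta}.$$

The algorithm does not depend on $\delta$. We may therefore take $\delta=1/(1+\log_nL')$, which gives the bound

$$n^{O(\log(2+\log_nL'))}.$$

## 3 Proof of the Theorem

We first describe what the returned sets mean. A *primal ray* is a nonzero $u\in W$ with $u\ge0$. A *dual ray* is a nonzero $v\in W^\perp$ with $v\ge0$. Their *heights* at $p$ are

$$h_i(u,p)=\log u_i-p_i,\qquad h_i(v,p)=\log v_i+p_i,$$

where $\log0=-\infty$. For a ray $r$ of either kind, define

$$\tau(r,p)=\max_ih_i(r,p),\qquad T(r,p,\kappa)=\{i:h_i(r,p)\ge\tau(r,p)-\kappa\}.$$

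A set $B$ is *$\kappa$-correct at $p$* for a primal ray $u$ if $T(u,p,\kappa)\subset B$. It is $\kappa$-correct at $p$ for a dual ray $v$ if $T(v,p,\kappa)\cap B=\emptyset$.

**Lemma 3.1** *RUN$(p)$ takes $O(N\log N)$ iterations. Its output is 16-correct at $p$ for every primal ray and every dual ray.*

**Proof:** Replace $H$ by $H\,\mathrm{diag}(2^p)$, $x_i$ by $2^{-p_i}x_i$, and $z_i$ by $2^{p_i}z_i$. This preserves (2), so we may assume $p=0$. We show by induction that

$$x>0,\quad z>0,\quad Hx=\theta He,\quad H^Ty+z=\theta e,\quad \|Xz-\theta e\|\le\theta/4. \tag{4}$$

These relations hold initially. Suppose they hold at the current point. Then $x-\theta e\in W$ and $z-\theta e\in W^\perp$. Their orthogonality gives

$$e^Tx+e^Tz=x^Tz/\theta+N\theta\le9N/4.$$

Let $D=X^{1/2}Z^{-1/2}$ and

$$\xi=\theta^{-1/2}D^{-1}\Delta x,\quad \zeta=\theta^{-1/2}D\Delta z,\quad f=\alpha\theta^{1/2}D^{-1}e,\quad g=\alpha\theta^{1/2}De.$$

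Since $x_iz_i\ge3\theta/4$, the last row of (2) and the preceding bound give

$$\|\xi+\zeta\|\le\frac{1/4+\alpha\sqrt N}{\sqrt{3/4}}\le0.35,\qquad \|f\|+\|g\|\le\frac{\alpha(e^Tx+e^Tz)}{\sqrt{3/4}}\le0.13.$$

By the first two rows of (2), $\Delta x+\alpha\theta e\in W$ and $\Delta z+\alpha\theta e\in W^\perp$. Thus $\xi+f$ is orthogonal to $\zeta+g$, so

$$\|\xi-\zeta+f-g\|=\|\xi+\zeta+f+g\|.$$

It follows that $\|\xi-\zeta\|\le0.61$, and hence $\|\xi\|\le0.48$ and $\|\zeta\|\le0.48$.

The ratios $|\Delta x_i|/x_i$ and $|\Delta z_i|/z_i$ are at most $0.48/\sqrt{3/4}<1$, so the new point is positive. Its products are $(1-\alpha)\theta+\theta\xi_i\zeta_i$. The vector with entries $\xi_i\zeta_i$ has norm at most $0.48^2\le(1-\alpha)/4$. The two linear relations in (4) follow directly from (2). This proves (4).

The iteration bound follows from the update of $\theta$. At termination, let $u$ be a primal ray and let $i\in T(u,0,16)$. Then

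$$u_iz_i\le u^Tz=\theta e^Tu\le2^{16}N\theta u_i.$$

Therefore $z_i^2\le2^{32}N^2\theta^2\le\theta/2<x_iz_i$, and $x_i>z_i$. For a dual ray $v$, the identity $v^Tx=\theta e^Tv$ gives $z_i>x_i$ on $T(v,0,16)$ in the same way. □

Next we bound the size of the recursion.

**Lemma 3.2** *LABEL terminates. For every $\delta\in(0,1]$, the computation of LABEL$(p,\kappa,e/N,e/N)$ makes at most $N^{O(\log(2/\delta))}\kappa^\delta$ calls of LABEL, with an absolute implied constant.*

**Proof:** Consider a call that goes beyond Step 1. Each $q_i$ stays in $[p_i-3\kappa,p_i+3\kappa]$ and changes in only one direction during a pass. It therefore changes at most $6\kappa/s=192$ times in that pass.

Hence the values of $\phi$ on the changed sets of the blocks of a pass sum to at most $192\Phi$. Every block except the last contributes more than $\Phi/24$. So a pass has at most $192\cdot24=4608$ blocks, and the two passes make at most $2\cdot65\cdot4608=599040$ direct calls. In each of these calls $\Phi$ is replaced by $\frac34\Phi$.

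For the call in Step 5, we have $\phi(M)\le\Phi/12$, so the new value of $\Phi$ is

$$\tfrac34(\Phi-\phi(M))+\tfrac94\phi(M)\le\tfrac78\Phi.$$

The call in Step 4 keeps $\Phi$ and halves $\kappa$.

For integers $j,k\ge0$, let $G(j,k)$ be the largest total number of calls, including the initial one, when $\kappa\le2^j$ and $\Phi<(8/7)^k$. Then $G(j,k)=1$ if $j\le4$ or $k=0$. Otherwise, induction on $j+k$ gives termination and

$$G(j,k)\le1+G(j-1,k)+599041\,G(j,k-1)\le G(j-1,k)+2^{20}G(j,k-1).$$

Put $Q=2^{21}/\delta$. Since $2^{-\delta}\le1-\delta/2$ on $(0,1]$, we have $2^{-\delta}+2^{20}/Q\le1$. A second induction gives

$$G(j,k)\le2^{\delta j}Q^k.$$

For $\lambda=\mu=e/N$ we have $\Phi=N^3$. We may thus take $j=\log\kappa$ and $k=O(\log N)$, which gives the bound. □

Call a primal ray $u$ *admissible* for $(p,\kappa,\lambda,\mu)$ if $\lambda(T(u,p,16\kappa))\le1$. Call a dual ray $v$ admissible if $\mu(T(v,p,16\kappa))\le1$.

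**Lemma 3.3** *The output of LABEL$(p,\kappa,\lambda,\mu)$ is $\kappa$-correct at $p$ for every admissible ray. In particular, when $\lambda=\mu=e/N$, it is $\kappa$-correct at $p$ for every ray.*

**Proof:** We use induction over the recursion, which is finite by Lemma 3.2.

Suppose $\Phi<1$, so that $\lambda_i\mu_i>1$ for all $i$. If $u$ is admissible, every $i\in T(u,p,\kappa)$ has $\lambda_i\le1$ and is returned. If $v$ is admissible, every $i\in T(v,p,\kappa)$ has $\mu_i\le1$. It then has $\lambda_i>1$ and is not returned. The other case of Step 1 follows from Lemma 3.1.

Now suppose that the call goes beyond Step 1. Every $q$ that occurs satisfies $\|q-p\|_\infty\le3\kappa$. Each height, and also the maximum height, thus differs by at most $3\kappa$ between $p$ and $q$. So for every ray $r$,

$$T(r,q,16s)\subset T(r,q,8\kappa)\subset T(r,p,16\kappa). \tag{5}$$

*Primal rays.* Let $u$ be admissible, and scale it so that $\tau(u,p)=0$. By (5), it is admissible for all calls in Steps 3 and 4.

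We first show that $\tau(u,q)$ never increases. In the upward pass no height of $u$ increases. In a downward move, the induction hypothesis gives $T(u,q,s)\subset B$. Every changed index therefore has height below $\tau(u,q)-s$, and its height increases by only $s$. This proves the claim.

Let $\bar q$ be the final value of $q$. For $i\in T(u,p,\kappa)$,

$$\bar q_i-p_i=h_i(u,p)-h_i(u,\bar q)\ge-\kappa-\tau(u,\bar q)\ge-\kappa. \tag{6}$$

If $\tau(u,\bar q)<-2\kappa$, then (6) gives $\bar q_i-p_i>\kappa$, and Step 6 returns $i$. We may therefore assume $\tau(u,\bar q)\ge-2\kappa$. Then $-2\kappa\le\tau(u,q)\le0$ throughout both passes.

Call an upward move from $q$ *light* if $\lambda(T(u,q,16s))\le3/4$. In a light move, $u$ is admissible for the recursive call, so $T(u,q,s)\subset B$. No index of $T(u,q,s)$ has $q_i=p_i+3\kappa$, since its height would be at most $-3\kappa<\tau(u,q)-s$. All these indices are therefore changed, and $\tau(u,q)$ falls by at least $s$.

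Since $65s>2\kappa$, the last block of the upward pass contains a move that is not light. Let $q^\circ$ be the vector from which that move is made. As $16s=\kappa/2$, the set

$$K=T(u,q^\circ,\kappa/2)$$

satisfies $\lambda(K)>3/4$. By (5), $K\subset T(u,p,16\kappa)$.

Let $i\in K\setminus M_1$. Its height is unchanged from $q^\circ$ to the end of the upward pass, and it does not decrease in the downward pass. The maximum height does not increase. Hence $i\in T(u,\bar q,\kappa/2)$, and the induction hypothesis for Step 4 gives $i\in B^*$.

We have shown that $K\subset B^*\cup M$. Thus $\lambda_i'=\frac23\lambda_i$ on $K$, while $\lambda_i'\le2\lambda_i$ everywhere. Consequently,

$$\lambda'(T(u,p,16\kappa))\le\tfrac23\lambda(K)+2(1-\lambda(K))\le1. \tag{7}$$

So $u$ is admissible for the call in Step 5, and $T(u,p,\kappa)\subset B'$. By (6), Step 6 returns all these indices.

*Dual rays.* Let $v$ be admissible, with $\tau(v,p)=0$. By (5), it is admissible for all calls in Steps 2 and 4. An upward move therefore changes only indices outside $T(v,q,s)$, and it raises their heights by $s$. A downward move raises no height of $v$. So $\tau(v,q)$ never increases, and for $i\in T(v,p,\kappa)$,

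$$\bar q_i-p_i=h_i(v,\bar q)-h_i(v,p)\le\tau(v,\bar q)+\kappa\le\kappa. \tag{8}$$

If $\tau(v,\bar q)<-2\kappa$, then $\bar q_i-p_i<-\kappa$, and Step 6 does not return $i$. Assume therefore that $-2\kappa\le\tau(v,q)\le0$ throughout.

Consider a downward move with $\mu(T(v,q,16s))\le3/4$. The ray $v$ is admissible for its call, so $T(v,q,s)\cap B=\emptyset$. No index of $T(v,q,s)$ has $q_i=p_i-3\kappa$, since its height would be at most $-3\kappa$. The move thus lowers $\tau(v,q)$ by at least $s$.

It follows that the last downward block contains a move from some $q^\circ$ for which $K=T(v,q^\circ,\kappa/2)$ has $\mu(K)>3/4$. The indices in $K\setminus M_2$ keep their heights until the end. They therefore lie in $T(v,\bar q,\kappa/2)$, and hence outside $B^*$.

Thus $\mu_i'=\frac23\mu_i$ on $K$, and (7) holds with $\mu$ and $v$ in place of $\lambda$ and $u$. So $v$ is admissible for Step 5, and $T(v,p,\kappa)\cap B'=\emptyset$. By (8), Step 6 returns none of these indices. □

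We now turn to the restarted algorithm. Its Step 3 is executed at most $4n+1$ times, so every value of $t$ satisfies

$$3\cdot2^{-\bar\kappa}\le t\le\eta\le1/2.$$

Define

$$P(S,t)=\{w\in\mathcal A: w\ge-te,\ w_S\le te\}.$$

The coordinates of a point of $\mathcal A$ come in pairs with sum 1. Hence $w\ge-te$ implies $w\le(1+t)e$.

**Lemma 3.4** *Let $\mathcal A\ne\emptyset$ and $3\cdot2^{-\bar\kappa}\le t\le1$. If $P(S,t)\neq\emptyset$, then $(S,t)$ is accepted. If $(S,t)$ is accepted, then $P(S,2t)\ne\emptyset$.*

**Proof:** If $w\in P(S,t)$, then $u=(w+te,\ te-w_S,\ 1)$ is a primal ray of $W(S,t)$ with entries at most 3. Hence $N\in T(u,0,\bar\kappa)$, and $(S,t)$ is accepted by Lemma 3.3.

Suppose $P(S,2t)=\emptyset$. Then the affine set $\{(w+2te,\ 2te-w_S):w\in\mathcal A\}$ contains no nonnegative point. By Farkas' lemma, there is $f\ge0$ with $e^Tf=1$ whose inner product with the points of this set is a negative constant. Thus, for some $\omega>t$,

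$$f^T(w+te,\ te-w_S)=-\omega\qquad\text{for all } w\in\mathcal A.$$

The vector $v=(f,\omega)$ is then a dual ray, and $v_N/\|v\|_\infty\ge\min\{1,\omega\}\ge t$. Hence $N\in T(v,0,\bar\kappa)$, and $(S,t)$ is not accepted by Lemma 3.3. □

**Proof of Theorem 2.1:** An optimal solution with $\|(x^*,z^*)\|_\infty\le\rho$ gives a point of $P(\emptyset,t)$. By Lemma 3.4, the algorithm then does not stop at Step 2. This proves the assertion about that step.

Suppose the algorithm reaches Step 4, and let $S$ and $t$ have their final values. The last accepted pair was $(S,t/(4n))$. By Lemma 3.4,

$$P(S,t/(2n))\ne\emptyset,\qquad P(S\cup\{i\},t)=\emptyset\quad\text{for all } i\notin S. \tag{9}$$

Take $w^0\in P(S,t/(2n))$. Then $\|\bar w_S\|\le\|w^0_S\|\le\sqrt{4n}\,t/(2n)\le t$. So $|w_i|\le t$ for all $i\in S$ along the segment from $w^0$ to $\bar w$.

By (9), $w_i^0>t$ for every $i\notin S$. If a coordinate outside $S$ reached $t$ on the segment, the first such point would belong to some $P(S\cup\{i\},t)$, contrary to (9). Therefore $\bar w\ge-te\ge-\eta e$.

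All entries of $\bar x$ and $\bar z$ thus lie in $[-\eta\rho,(1+\eta)\rho]$. Since $\eta<\gamma_0\bar\theta$, the returned $x$ and $z$ are positive. By (3),

$$(Ax-b,\ A^Ty+z-c)=\bar\theta\,(Ax^1-b,\ A^Ty^1+z^1-c),$$

so both residual conditions in (1) hold. Also $\bar x^T\bar z=c^T\bar x-b^T\bar y=0$, which gives

$$x^Tz=\bar\theta(1-\bar\theta)\gamma_0\rho\,e^T(\bar x+\bar z)+\bar\theta^2\gamma_0^2\rho^2n\le4\bar\theta\gamma_0\rho^2n=\exp(-2L')(x^1)^Tz^1\le\epsilon.$$

It remains to count operations. The algorithm tests $O(n^2)$ pairs, each with $N\le8n+1$. The matrix $H$ for a pair, and the point $\bar w$, are found by Gaussian elimination in $O(n^3)$ operations.

We compute the numbers $2^s$ for $s=1,2,4,\dots,\bar\kappa$ once, with $O(\log\bar\kappa)=O(\bar\kappa^\delta/\delta)$ multiplications. We store $2^q$ together with $q$. A call of LABEL then needs $O(N)$ operations apart from the procedures it calls. By Lemma 3.1, a call of RUN needs $O(N^4\log N)$ operations.

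Lemma 3.2 now bounds the total by $n^{O(\log(2/\delta))}\bar\kappa^\delta$. For fixed $\gamma_0$ we have $\bar\kappa=O(L'+n\log n)$, and so $\bar\kappa^\delta=O(n\log n)(L')^\delta$. This completes the proof. □

## 4 An exact variant

Suppose now that the entries of $A$, $b$ and $c$ are integers of absolute value at most $2^L$, where $L\ge1$ is given. Let $N=2n+1$. For $S\subset\{1,\dots,2n\}$, let $W_S$ be the subspace of vectors $(x,z,\sigma)\in R^N$ for which some $y$ satisfies

$$Ax=\sigma b,\qquad A^Ty+z=\sigma c,\qquad c^Tx=b^Ty,\qquad (x,z)_S=0.$$

Write these equations as $Eu+Fy=0$, with $u=(x,z,\sigma)$. Then $W_S^\perp=\{E^T\pi:F^T\pi=0\}$. By Farkas' lemma, exactly one of the systems

$$Eu+Fy=0,\quad u\ge0,\quad u_N=1, \tag{10}$$

$$v=E^T\pi,\quad F^T\pi=0,\quad v\ge0,\quad v_N=1 \tag{11}$$

is solvable.

Each system has $O(n)$ variables and equations, with integer coefficients of absolute value at most $2^L$. Split the free variables into nonnegative parts and apply Cramer's rule to a basic feasible solution. This shows that the solvable system has a solution whose entries have absolute value at most $2^{C_0n(L+\log n)}$, for an absolute constant $C_0$.

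Let $\bar\kappa$ be the least power of two that is at least $C_0n(L+\log n)$. Call $S$ *accepted* if $\text{LABEL}(0,\bar\kappa,e/N,e/N)$, applied to $W_S$, returns a set containing $N$.

**The exact algorithm**

**Step 1:** Set $S=\emptyset$. If $S$ is not accepted, stop.

**Step 2:** For $i=1,\dots,2n$ in turn, add $i$ to $S$ if $S\cup\{i\}$ is accepted.

**Step 3:** Return any solution of (3) with $(x,z)_S=0$.

**Theorem 4.1** *Let $n\ge2$ and $L\ge1$, let $A$ have full row rank, and let the entries of $A$, $b$ and $c$ be integers of absolute value at most $2^L$. The exact algorithm returns optimal solutions of (P) and (D) if they exist, and stops at Step 1 otherwise. For every $\delta\in(0,1]$, it uses at most $n^{O(\log(2/\delta))}L^\delta$ iterations and operations in exact arithmetic, with an absolute implied constant. In particular, it uses $n^{O(\log n)}$ operations when $L\le2^{n^{O(1)}}$.*

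**Proof:** If (10) is solvable, the choice of $\bar\kappa$ gives a primal ray $u$ with $N\in T(u,0,\bar\kappa)$. If (11) is solvable, it gives a dual ray $v$ with $N\in T(v,0,\bar\kappa)$. By Lemma 3.3, $S$ is accepted exactly when (10) is solvable, that is, when some optimal solution has $(x,z)_S=0$. This justifies Step 1.

For the final $S$, such an optimal solution exists. Every such solution is positive outside $S$. Indeed, each $i\notin S$ was rejected together with a subset of the final $S$.

Suppose the returned $(x,z)$ had a negative entry. Move toward the returned point from an optimal solution that vanishes on $S$. The last point of this segment with $(x,z)\ge0$ is optimal, vanishes on $S$, and has a zero entry outside $S$. This is a contradiction. The returned point therefore satisfies (3) with $(x,z)\ge0$, and so it is optimal.

There are at most $2n+1$ tests, and $\bar\kappa=O(n(L+\log n))$. The operation count follows from Lemmas 3.1 and 3.2, as in Section 3. Taking $\delta=1/(1+\log_nL)$ gives the last assertion. □

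## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, "Log-barrier interior point methods are not strongly polynomial," *SIAM Journal on Applied Algebra and Geometry* 2 (2018) 140–178.

[2] S. Chubanov, "A polynomial projection algorithm for linear feasibility problems," *Mathematical Programming* 153 (2015) 687–713.

[3] D. Dadush, S. Huiberts, B. Natura and L. A. Végh, "A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix," *Proceedings of STOC* (2020).

[4] Y. Freund and R. E. Schapire, "A decision-theoretic generalization of on-line learning and an application to boosting," *Journal of Computer and System Sciences* 55 (1997) 119–139.

[5] S. Jiang, R. Kyng and G. Zöcklein, "Solving linear programs in truly matrix multiplication time," arXiv:2612.24403 (2026).

[6] G. Kalai, "A subexponential randomized simplex algorithm," *Proceedings of STOC* (1992).

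[7] M. Kojima, N. Megiddo and S. Mizuno, "A primal-dual infeasible-interior-point algorithm for linear programming," *Mathematical Programming* 61 (1993) 263–280.

[8] Y. T. Lee and A. Sidford, "Path finding methods for linear programming," *Proceedings of FOCS* (2014).

[9] J. Matoušek, M. Sharir and E. Welzl, "A subexponential bound for linear programming," *Algorithmica* 16 (1996) 498–516.

[10] N. Megiddo, "Linear programming in linear time when the dimension is fixed," *Journal of the ACM* 31 (1984) 114–127.

[11] S. Mizuno, "Polynomiality of the Kojima-Megiddo-Mizuno infeasible interior point algorithm for linear programming," Technical Report No. 1006, School of Operations Research and Industrial Engineering, Cornell University (1992).

[12] OpenAI, "Deterministic quasi-polynomial-time mean-payoff games," preprint (2026). Cited from memory.

[13] P. Parys, "Parity games: Zielonka's algorithm in quasi-polynomial time," *Proceedings of MFCS* (2019).

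[14] C. Roos, "An improved and simplified full-Newton step $O(n)$ infeasible interior-point method for linear optimization," *SIAM Journal on Optimization* 25 (2015) 102–114.

[15] A. Soleymani and G. Farina, "A quasipolynomial algorithm for $\ell_\infty$ contractions," arXiv:2610.30122 (2026).

[16] É. Tardos, "A strongly polynomial algorithm to solve combinatorial linear programs," *Operations Research* 34 (1986) 250–256.

[17] S. A. Vavasis and Y. Ye, "A primal-dual interior point method whose running time depends only on the constraint matrix," *Mathematical Programming* 74 (1996) 79–120.

[18] Y. Ye, M. J. Todd and S. Mizuno, "An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm," *Mathematics of Operations Research* 19 (1994) 53–67.

[19] Y. Zhang, "On the convergence of a class of infeasible interior-point methods for the horizontal linear complementarity problem," *SIAM Journal on Optimization* 4 (1994) 208–227.
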